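# A Cube Law for Adaptive Dimension Reduction with Sliding-Window Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaDROPS, the sieving scheme of Bai, Poon and Liang for the overlapping group LASSO, enlarges a working set until a minimal norm dual vector, the OGN certificate, accepts it. We determine the dimension at which this happens for equally weighted cyclic sliding windows and one spike in noise. The results hold with high probability in a limit with long windows, a small regularization parameter and a sparse solution. Let $k$ be the size of the extended support of the solution in $\mathbb R^n$. For white Gaussian noise, with an orthonormal design or a Gaussian design with enough rows, no working set of dimension below $\min\{n,k^{3-o(1)}\}$ is accepted, and the exponent $3$ is exact. Yet the certificate evaluated at the solution misses only $O(\log k)$ zero groups. For orthonormal designs and independent noise blocks satisfying two integrability conditions, we give a formula for the exponent. It always exceeds $2$ and can be arbitrarily large. Finally, we construct two certificates with the same order of cost as the OGN certificate. Started at the spike and with exact inner solves, both stop at the optimal dimension $k^{1+o(1)}$. One of them is linear and uses no information about the data.

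## 1 Introduction

A sieving method is useful to the extent that its reduced problems stay small. For overlapping groups, the available theory shows that sieving is correct but does not say how large these problems become. We study this question for

$$
\min_{x\in\mathbb R^n}\Big\{\Phi(x)=\frac1{2\lambda}\|Ax-y\|^2+R(x)\Big\},\qquad R(x)=\sum_{t}\|x_{G_t}\|, \tag{1}
$$

where $A\in\mathbb R^{m\times n}$ and the $N$ groups $G_t$ cover $[n]=\{1,\dots,n\}$. The groups have a common weight, which is absorbed into $\lambda$.

### 1.1 Certificates and working sets

Bai, Poon and Liang [1] proposed two tests for zero groups, the LASSO certificate and the OGN certificate, and built AdaDROPS on them. The OGN certificate divides each entry of the gradient equally among the groups that contain it and lie outside the working set. On sliding windows with a Gaussian design, it detects most zero groups when evaluated at the solution [1, Table 1].

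Such a count does not control the algorithm. A missed group enters the working set and stops taking its share of the gradient. Its neighbours then take larger shares and may fail in turn. On sliding windows this produces a moving front, which halts only at a stretch of unusually small noise. The support of the solution also ends at such a stretch, but a much less exceptional one suffices. We compute how rare both kinds of stretch are.

### 1.2 Contributions

Our setting is Assumption 4.1: cyclic windows of overlap depth $d$, one spike, $d^{-1/2}\ll\lambda\ll1/\log d$, and $\log n$ of order $\lambda^{-2}$ with a constant large enough to make the solution sparse. The design is orthonormal, or Gaussian with $m\ge d^7$, which includes $m=n/2$. The following hold with high probability.

1. **A sharp lower bound.** For white Gaussian noise, AdaDROPS with the OGN certificate ends in dimension at least $\min\{n,k^{3-o(1)}\}$. This holds for every initialization, convergent inner solver and choice among flagged groups, and the exponent is attained (Theorem 4.2). If $k=n^{\gamma+o(1)}$ with $1/3<\gamma<1$, no variable is discarded.

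2. **The dependence on the noise.** For orthonormal designs and noise satisfying (3), the exponent is a ratio of two integrals of the log-Laplace transform of the noise energy. It is always larger than $2$, has infimum $2$, and is unbounded (Proposition 3.7).

3. **The full possible improvement.** A fixed diagonal reweighting of the OGN certificate lowers the exponent to $1$ for runs started at the spike with exact inner solves. So does one sweep of block shrinkage (Theorem 4.3). No correct method can have a smaller exponent.

**Paper organization.** Section 2 fixes notation. Section 3 defines the certificates and computes the probability that a front can stop at a given place. Section 4 proves the main theorems and discusses related work, and Section 5 concludes. The appendices contain the remaining estimates.

## 2 Mathematical background

For $G\subseteq[n]$, the vector $x_G$ agrees with $x$ on $G$ and is zero elsewhere. Put $\beta(x)=A^\top(y-Ax)/\lambda$. A point $x$ solves (1) if and only if

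$$
\beta(x)=\sum_t u_t,\qquad \operatorname{supp}u_t\subseteq G_t,\quad \|u_t\|\le1,\quad u_t=\frac{x_{G_t}}{\|x_{G_t}\|}\ \text{ if }x_{G_t}\ne0. \tag{2}
$$

**Working sets.** A *working set* is a set $I$ of group indices. The other groups are *idle*. The free coordinates are $\mathcal E(I)=[n]\setminus\bigcup_{t\notin I}G_t$, and $|\mathcal E(I)|$ is the *dimension* of $I$. A *restricted solution* minimizes $\Phi$ among vectors supported in $\mathcal E(I)$.

As in [1], the *extended support* of $x$ is $\mathcal E(I_x)$, where $I_x=\{t:x_{G_t}\neq0\}$. For a solution $x^\star$ we write $k=|\mathcal E(I_{x^\star})|$. This is the least dimension of a working set on which $x^\star$ is feasible.

A *splitting* of $\beta$ at $I$ is a family $(u_t)_{t\notin I}$ with $\operatorname{supp}u_t\subseteq G_t$ and $\sum_{t\notin I}u_t=\beta_{\mathcal E(I)^c}$. The next lemma is the standard reason that sieving is correct; compare [1, 6].

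**Lemma 2.1.** *Let $\tilde x$ be a restricted solution for $I$, and let $(u_t)$ be a splitting of $\beta(\tilde x)$ at $I$. Then for all $x$,*

$$\Phi(x)-\Phi(\tilde x)\ge\sum_{t\notin I}(1-\|u_t\|)\,\|x_{G_t}\|.$$

*Thus $\tilde x$ solves (1) if all $\|u_t\|\le1$. If all $\|u_t\|<1$, every solution is supported in $\mathcal E(I)$.*

*Proof.* Let $\beta=\beta(\tilde x)$ and $z=x_{\mathcal E(I)}$. Restricted optimality gives
$$\langle\beta,z-\tilde x\rangle\le R(z)-R(\tilde x)\le\sum_{t\in I}\|x_{G_t}\|-R(\tilde x).$$
The splitting gives $\langle\beta,x-z\rangle\le\sum_{t\notin I}\|u_t\|\|x_{G_t}\|$. Insert both into $\Phi(x)-\Phi(\tilde x)\ge R(x)-R(\tilde x)-\langle\beta,x-\tilde x\rangle$. ∎

**Noise laws.** Let $X\ge0$ be a random variable that is not almost surely zero. Put $\mu=\mathbb EX$ and $\psi(\theta)=-\log\mathbb Ee^{-\theta X}$. We assume

$$
\mathbb Ee^{\kappa X}<\infty\ \text{ for some }\kappa>0,\qquad C:=\frac12\int_0^\infty\frac{\psi(\theta)}{\theta^{3/2}}\,d\theta=\int_0^\infty\psi(s^{-2})\,ds<\infty. \tag{3}
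$$

The second condition holds whenever $\mathbb P(X\le\varepsilon)$ is at least a power of $\varepsilon$ for small $\varepsilon$.

The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi'(0)=\mu$. Since $\psi(\theta)/\sqrt\theta\le\frac12\int_\theta^\infty\psi(v)v^{-3/2}dv$, the ratio $\psi(\theta)/\sqrt\theta$ is bounded and vanishes at infinity. It also vanishes at $0$. In particular $X$ is not constant, so $\psi''<0$. Define the finite positive constants

$$
c_{\rm ogn}=\frac{C^2}4,\qquad c_\star=\frac14\int_0^\infty\Big(\frac{\psi(\theta)}\theta\Big)^2d\theta,\qquad \alpha=\frac{c_{\rm ogn}}{c_\star}. \tag{4}
$$

## 3 Certificates and fronts

### 3.1 The certificates

The definitions in this subsection apply to arbitrary groups.

**Definition 3.1 (Weighted OGN certificate).** Given weights $\omega_t>0$, set
$$
(u_t)_i=\frac{\omega_t}{\sum_{s\notin I:\ i\in G_s}\omega_s}\,\beta_i,\qquad t\notin I,\ i\in G_t.
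$$
We call the fraction the *share* of $t$ in $i$.

This splitting minimizes $\sum_t\|u_t\|^2/\omega_t$. For $\omega\equiv1$ it is the OGN certificate $\widehat L(\widehat L^\top\widehat L)^{-1}\beta$ of [1], read on the idle groups. The weights affect only the test, and problem (1) is unchanged. The LASSO certificate of [1] tests $u_t=\beta_{G_t}$, whose norm is at least that of the OGN vector.

**Definition 3.2 (Sweep certificate).** Let $\mathcal X$ be the set of coordinates that lie in both an idle and a working group.

1. For idle $t$, let $u_t^0$ be the OGN vector with its entries in $\mathcal X$ set to zero. Put $\tau_t=(1-\|u_t^0\|^2)_+^{1/2}$ and $r=\beta_{\mathcal X}$.
2. Visit the idle groups in order of nondecreasing $|G_t\cap\mathcal X|$, breaking ties by index. At $t$, let $v_t$ be the projection of $r_{G_t}$ onto the ball of radius $\tau_t$, and replace $r$ by $r-v_t$.
3. Add each remaining entry $r_i$ to $v_t$, where $t$ is the last visited group containing $i$. Return $u_t=u_t^0+v_t$.

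Both certificates are splittings, are continuous in $\beta$, and take $O(\sum_t|G_t|)$ operations.

**Definition 3.3 (Acceptance and runs).** A certificate *accepts* $I$ if $\|u_t\|\le1$ for all idle $t$ at a restricted solution. It *flags* an idle group when $\|u_t\|\ge1$, or, for the sweep certificate, when $\|u_t\|>1$.

A *run* of AdaDROPS consists of working sets $I_0\subseteq I_1\subseteq\cdots$ and points $x^l$ supported in $\mathcal E(I_l)$. Step $l$ adds only groups flagged at $(I_l,\beta(x^l))$, and adds at least one if any is flagged. The sets stabilize at some $\bar I$. As in [1], the points $x^l$ are assumed to converge to a restricted solution for $\bar I$.

By continuity $\bar I$ is accepted. Hence, by Lemma 2.1, the limit of every run solves (1).

### 3.2 Sliding windows

Let $n=hN$ and partition $[n]$ into blocks $B_j$, $j\in\mathbb Z_N$, of size $h$. For $2\le d\le N/2$, put
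$$G_t=B_t\cup\dots\cup B_{t+d-1},\qquad t\in\mathbb Z_N.$$
The groups containing $B_0$ have indices $I_\circ=\{-d+1,\dots,0\}$.

Suppose $I_\circ\subseteq I\ne\mathbb Z_N$, and let $a+1$ be the least positive idle index. We call $a$ the *right front* of $I$. Then $0\le a<N-d$, and

$$
B_0\cup\dots\cup B_a\subseteq\mathcal E(I),\qquad \{t\notin I:B_{a+j}\subseteq G_t\}\subseteq\{a+1,\dots,a+j\}\quad(1\le j\le d). \tag{5}
$$

The left front is defined by reflecting the blocks, $j\mapsto-j$. A small example already shows how a front can fail to stop.

**Example 3.4.** Let $A=\mathrm{Id}$, $d=2$, $N\ge6$ and $\lambda^2=9/8$. Let $\|y_{B_0}\|=3$, and let $\|y_{B_j}\|^2\in[0.95,1.05]$ for $j\neq0$. Since $3>2\lambda$, condition (2) forces $x^\star_{B_0}\ne0$.

At $I_\circ$, give $G_1$ the shares $(1,\frac14)$ of its two blocks and give $G_2$ the shares $(\frac34,\frac12)$. Do the same in mirror image on the left, and use halves elsewhere. All squared norms are at most $1.05\cdot\frac{17}{16}\cdot\frac89<1$. So $x^\star$ is supported in $B_0$.

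At $x^\star$, the OGN certificate detects every zero group except $G_1$ and $G_{N-2}$. However, for any proper $I\supseteq I_\circ$, (5) gives $\|u_{a+1}\|^2\ge0.95\cdot\frac54\cdot\frac89>1$. Thus every run ends with all $N$ groups.

### 3.3 The probability of stopping a front

Let $\xi\in\mathbb R^n$ have independent, identically distributed blocks, whose energies $X_j=\|\xi_{B_j}\|^2$ are distributed as $X$. For a positive word $\omega=(\omega_1,\dots,\omega_d)$ with partial sums $W_j=\omega_1+\dots+\omega_j$, put

$$
S_a(\omega)=\max_{1\le t\le d}\ \omega_t^2\sum_{j=t}^d\frac{X_{a+j}}{W_j^2}.\qquad\text{In particular,}\quad S_a(\mathbf 1)=\sum_{j=1}^d\frac{X_{a+j}}{j^2}.
$$

Let $D_a$ be the minimum of $\max_t\|v_t\|^2$ over all decompositions
$$\xi_{G_{a+1}}=v_1+\dots+v_d,\qquad\operatorname{supp}v_t\subseteq B_{a+t}\cup\dots\cup B_{a+d}.$$
The shares $\omega_t/W_j$ give one such decomposition, so $D_a\le S_a(\omega)$. The laws of these variables do not depend on $a$, and we omit the index when $a=0$.

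**Definition 3.5 (Universal weights).** Let $Q=\lceil\log d\rceil$. Let $\mathcal W_d$ be the set of nondecreasing words in $\{1,\dots,Q\}^d$ with $\omega_j=Q$ for $j>d/4$. List these words, follow each by its mirror image, and repeat the list periodically. When $2d$ divides $N$, the first $N$ terms, under any fixed cyclic shift, are the *universal weights*.

The period is at most $2d(d+1)^Q$. Among any $d$ cyclically consecutive weights, at least $d/2$ equal $Q$. Therefore, for both constant and universal weights,

$$
\text{every share in a block that lies in $d$ idle groups is at most }2/d. \tag{6}
$$

**Proposition 3.6.** *Assume (3) and fix $\rho>0$. As $b\to\infty$ and $d/b\to\infty$:*

- *(i) $\ \mathbb P(S(\mathbf 1)\le\rho/b)=\exp(-(c_{\rm ogn}/\rho+o(1))b)$;*
- *(ii) $\ \mathbb P(D\le\rho/b)\le\exp(-(c_\star/\rho-o(1))b)$;*
- *(iii) $\ \max_{\omega\in\mathcal W_d}\mathbb P(S(\omega)\le\rho/b)\ge\exp(-(c_\star/\rho+o(1))b)$.*

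Replacing $b$ by $b/\rho$ reduces all three statements to $\rho=1$. We prove (ii) here, since the proof also identifies the best weights. Parts (i) and (iii) are proved in Appendix A.

*Proof of (ii).* Suppose $D\le1/b$, with decomposition $(v_t)$. For any positive word $\omega$, Cauchy–Schwarz gives $X_j/W_j\le\sum_{t\le j}\|(v_t)_{B_j}\|^2/\omega_t$. Summing over $j$ yields $\sum_jX_j/W_j\le b^{-1}\sum_t1/\omega_t$. By Markov's inequality,

$$
\mathbb P(D\le1/b)\le\exp\Big(\frac1b\sum_{t=1}^d\frac1{\omega_t}-\sum_{j=1}^d\psi(1/W_j)\Big). \tag{7}
$$

For $\delta\ge0$, define $\theta_\delta(s)$, $F_\delta$ and $f_\delta$ by

$$
s=\int_{\theta_\delta(s)}^\infty\frac{\psi(v)+\delta}{2v^2}\,dv,\qquad F_\delta=\frac1{\theta_\delta},\qquad f_\delta=F_\delta'=\frac2{\psi(\theta_\delta)+\delta}. \tag{8}
$$

The integral converges at infinity and diverges at zero. So $\theta_\delta$ is a decreasing bijection of $(0,\infty)$, and $F_\delta(0+)=0$. A change of variables gives
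$$\int_0^\infty\psi(\theta_0(s))\,ds=2c_\star,\qquad\int_0^\infty\frac{ds}{f_0(s)}=c_\star.$$

Take $W_j=F_0(j/b)$, so that $\omega_j=\int_{(j-1)/b}^{j/b}f_0$. Cauchy–Schwarz gives $1/\omega_j\le b^2\int_{(j-1)/b}^{j/b}1/f_0$. Hence the first term in the exponent of (7) is at most $c_\star b$. By monotonicity, the second sum is at least $b\int_{1/b}^{d/b}\psi(\theta_0(s))\,ds=(2c_\star-o(1))b$. ∎

**Proposition 3.7 (The exponent).**

- *(a) For standard Gaussian blocks of size $h$, $c_{\rm ogn}=\pi^2h^2/8$ and $c_\star=\pi^2h^2/24$. Thus $\alpha=3$.*
- *(b) Every law satisfying (3) has $\alpha>2$.*
- *(c) Over these laws, $\inf\alpha=2$ and $\sup\alpha=\infty$.*

The proof is in Appendix B.

## 4 The dimension reached by AdaDROPS

### 4.1 Main results

**Assumption 4.1.** The groups are those of Section 3.2, with $h$ fixed and $2d\mid N$. The signal $x^\natural$ is deterministic, is supported in $B_0$, and has norm $d$. One of the following models holds.

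- **(O)** $A^\top A=\mathrm{Id}$ and $A^\top y=x^\natural+\xi$, where $\xi$ is as in Section 3.3 with a fixed law satisfying (3).
- **(G)** $A$ has independent $\mathcal N(0,1/m)$ entries with $m\ge d^7$, and $y=Ax^\natural+\zeta$ with $\zeta\sim\mathcal N(0,\mathrm{Id}_m)$ independent of $A$. Here we set $\xi=\sqrt m\,A^\top\zeta/\|\zeta\|$, which is standard Gaussian.

With $b=\lambda^{-2}$, we take a limit in which

$$
b\to\infty,\qquad(\log d)^2\ll b\ll d,\qquad\frac{\log N}b\to\nu\in(c_\star,\infty).
$$

For example, $\lambda=d^{-1/4}$ is allowed. The condition $b\ll d$ makes $\lambda$ large enough that noise alone would give the zero solution. The condition $\nu>c_\star$ makes the solution sparse.

A run is *regular* if $I_0=I_\circ$ and $\Phi(x^l)\le\Phi(0)$ for all $l$. The second requirement holds when the restricted problems are solved exactly, and the proofs do not use it in model (O).

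"With high probability" means with probability tending to one. All $o(1)$ terms below are uniform over solutions, working sets and runs.

**Theorem 4.2 (The certificates of [1]).** *Under Assumption 4.1, the following hold with high probability.*

- *(a) Every solution has $k=\exp((c_\star+o(1))b)$.*
- *(b) Every working set accepted by the OGN certificate has dimension at least $\min\{n,k^{\alpha-o(1)}\}$. If $\nu<c_{\rm ogn}$, only the full set is accepted. For every $\nu$, the LASSO certificate accepts only the full set.*
- *(c) Every regular run with the OGN certificate ends in dimension at most $k^{\alpha+o(1)}$.*
- *(d) At $I=I_{x^\star}$ and $\beta=\beta(x^\star)$, the OGN certificate flags only $O(\log k)$ zero groups.*

**Theorem 4.3 (Optimal certificates).** *Under Assumption 4.1, with high probability, every regular run with the universal weights or with the sweep certificate ends in dimension $k^{1+o(1)}$.*

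For standard Gaussian noise and $\nu>\pi^2h^2/8$, the results are as follows. The last three rows refer to regular runs.

| | Dimension |
|---|---|
| Extended support of the solution | $k=\exp\big((1+o(1))\,\pi^2h^2/(24\lambda^2)\big)$ |
| LASSO certificate | $n$ |
| OGN certificate | $k^{3+o(1)}$ |
| Universal weights, or sweep | $k^{1+o(1)}$ |

The two models are treated together through the next lemma, proved in Appendix C.

**Lemma 4.4.** *Under Assumption 4.1 there are a constant $K\ge1$ and a deterministic $\eta=o(1)$ such that, with high probability:*

- *(a) $\sum_{j\in J}X_j\le K|J|$ for every arc $J\subseteq\mathbb Z_N$ with $|J|\ge b$, and $\max_t\|\xi_{G_t}\|\le\eta\lambda d$;*
- *(b) whenever $\Phi(x)\le\Phi(0)$, we have $\lambda\beta(x)=x^\natural+\xi-x+e$, where $e=e(x)$ satisfies $\max_t\|e_{G_t}\|\le\eta\lambda$;*
- *(c) every solution has $x^\star_{B_0}\neq0$.*

We work on this event from now on. If $I\supseteq I_\circ$ and $x$ is supported in $\mathcal E(I)$, part (b) reads $\lambda\beta(x)=\xi+e$ on every idle group.

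### 4.2 Lower bounds

**The support.** Fix $c<c_\star$, and choose $\rho>1$ with $c<c_\star/\rho$. By Proposition 3.6(ii) and a union bound, with high probability $D_a>\rho/b$ for all $0\le a\le e^{cb}$.

Let $x^\star$ be a solution. If it has no zero group, then $k=n\geq e^{cb}$. Otherwise $I_{x^\star}\supseteq I_\circ$ has a right front $a$. Restrict (2) to $G_{a+1}$. The vectors $u_t$ of the nonzero groups vanish there, because $x^\star$ does. By (5), the other vectors, multiplied by $\lambda$, decompose $(\xi+e)_{G_{a+1}}$ with the supports required in the definition of $D_a$. Subtracting $e_{G_{a+1}}$ from the first piece gives
$$D_a\le(1+\eta)^2/b\le\rho/b.$$
Hence $k\ge a>e^{cb}$. This is the lower bound in Theorem 4.2(a).

**The OGN certificate.** Fix $c<c_{\rm ogn}$, and choose $\rho>1$ with $c<c_{\rm ogn}/\rho$. By Proposition 3.6(i), with high probability $S_a(\mathbf 1)>\rho/b$ for all $0\le a\le e^{cb}$.

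Let $I\ne\mathbb Z_N$ be accepted. Its restricted solution solves (1) by Lemma 2.1, so $I\supseteq I_\circ$ by Lemma 4.4(c). Let $a$ be the right front. By (5), the share of $G_{a+1}$ in $B_{a+j}$ is at least $1/j$. Therefore
$$
1\ge\|u_{a+1}\|\ge\Big(\sum_{j=1}^d\frac{\|\beta_{B_{a+j}}\|^2}{j^2}\Big)^{1/2}\ge\sqrt{b\,S_a(\mathbf 1)}-\eta .
$$
It follows that $|\mathcal E(I)|\ge a>e^{cb}$. If $\nu<c_{\rm ogn}$, take $c>\nu$; then $a>N$, which is impossible.

**The LASSO certificate.** A proper set accepted by the LASSO certificate is also accepted by the OGN certificate, so it contains $I_\circ$. Its idle groups then satisfy $\|\xi_{G_t}\|\le(1+\eta)\lambda\le1$. By Markov's inequality, such a group exists with probability at most $Ne^{1-d\psi(1)}\to0$.

Together with part (a), which is completed below, this proves Theorem 4.2(b).

### 4.3 Upper bounds

We treat constant and universal weights together. Put $c=c_{\rm ogn}$ in the first case and $c=c_\star$ in the second. If $c\ge\nu$, the trivial bound $n\le e^{(c+o(1))b}$ suffices. Otherwise fix $c'\in(c,\nu)$ and $\varepsilon\in(0,1)$ with $c/(1-\varepsilon)<c'$.

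**Good positions exist.** Call $a\ge0$ *good* if
$$S_a(\omega_{a+1},\dots,\omega_{a+d})\le(1-\varepsilon)/b.$$
For constant weights, consider the multiples of $d$. For universal weights, consider one occurrence per period of the word that attains the maximum in Proposition 3.6(iii). The period is $e^{O(\log^2d)}=e^{o(b)}$.

In both cases we obtain $e^{(c'-o(1))b}$ positions below $e^{c'b}$ that involve disjoint sets of blocks. They are good independently, each with probability at least $e^{-(c/(1-\varepsilon)+o(1))b}$. So with high probability there is a good position $a\le e^{c'b}$. The mirror words give a good position $a'\le e^{c'b}$ on the left in the same way. Put
$$
I^+=\{-a'-d+1,\dots,a\},\qquad\text{so that}\qquad\mathcal E(I^+)=B_{-a'}\cup\dots\cup B_a.
$$
Since $a$, $a'$ and $d$ are $o(N)$, no idle group meets both $G_{a+1}$ and its left counterpart $G_{-a'-d}$.

**Linear certificates stay inside $I^+$.** Let $x$ be supported in $\mathcal E(I^+)$ with $\Phi(x)\le\Phi(0)$. Evaluate the certificate at $I^+$ and take an idle $t$. The vector $u_t$ is a sum of three contributions.

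- The noise on $G_{a+1}$, or on $G_{-a'-d}$, contributes norm at most $\sqrt{1-\varepsilon}$, because the positions are good.
- Every other block of $G_t$ lies in $d$ idle groups. By (6) and Lemma 4.4(a), the noise there contributes at most $2\eta$.
- The error $e$ contributes at most $\eta$.

Consequently
$$
\|u_t\|\le\sqrt{1-\varepsilon}+3\eta<1\qquad(t\notin I^+). \tag{9}
$$
Replacing $I^+$ by a subset can only decrease the shares of these groups. By induction, a regular run never flags a group outside $I^+$. Its final dimension is thus at most $3he^{c'b}$.

Letting $c'\downarrow c$ bounds the final dimension by $e^{(c+o(1))b}$. Next apply (9), with the universal weights, at a restricted solution for $I^+$. By Lemma 2.1, every solution is supported in $\mathcal E(I^+)$. Hence $k\le e^{(c_\star+o(1))b}$. This proves Theorem 4.2(a) and (c), and the upper bound in Theorem 4.3 for the universal weights.

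**The sweep stays inside $I^+$.** Keep the set $I^+$ obtained from the universal weights. Suppose that the current working set is an arc $I$ with $I_\circ\subseteq I\subseteq I^+$, and let $p$ be its right front.

On the right, $\mathcal X$ consists of $B_{p+1},\dots,B_{p+d-1}$. The sets
$$T_t=G_{p+t}\cap\mathcal X=B_{p+t}\cup\dots\cup B_{p+d-1},\qquad1\le t<d,$$
are nested and are visited in the order $t=d-1,\dots,1$. The left side is symmetric and does not interact with the right.

Outside $\mathcal X$ all shares equal $1/d$. So $\|u^0_s\|\le2\eta$ and $\tau_s\ge1-2\eta$ for every idle $s$. Only the two idle groups adjacent to $I$ can receive a remainder in step 3, and all others have $\|u_s\|\le1$. Thus $I$ remains an arc, and each front advances by at most one in each step.

It remains to show that the front does not move when $p=a$. Since $D_a\le(1-\varepsilon)/b$, we can write $\beta_{T_1}=\sum_{t<d}\bar v_t$ with
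$$\operatorname{supp}\bar v_t\subseteq T_t,\qquad\|\bar v_t\|\le\sqrt{1-\varepsilon}+\eta\le\tau_{a+t}.$$
Let $\Delta_t$ be the norm of the sweep's residual on $T_t$ just after $T_t$ is visited. Let $\bar\Delta_t=\|\beta_{T_t}-\sum_{s\ge t}\bar v_s\|$, and put $\Delta_d=\bar\Delta_d=0$. Then
$$
\Delta_t=\Big(\sqrt{\Delta_{t+1}^2+\|\beta_{B_{a+t}}\|^2}-\tau_{a+t}\Big)_+ .
$$
By the triangle inequality, $\bar\Delta_t$ satisfies the same relation with "$\ge$". Induction gives $\Delta_1\le\bar\Delta_1=0$. There is no remainder, so $G_{a+1}$ is not flagged.

Finally, the limit of any run solves (1), so its final dimension is at least $e^{(c_\star-o(1))b}$. This proves Theorem 4.3. Part (d) of Theorem 4.2 is proved in Appendix C. ∎

**Remark 4.5 (Scope).** Theorem 4.2(b) concerns the stopping test itself. Warm starts, deletion of groups, or even knowledge of $x^\star$ cannot circumvent it. It does not apply to an implementation that stops while some groups are still flagged. Theorem 4.3 bounds the dimension and makes no claim of fewer outer iterations. For the universal weights, the factor $k^{o(1)}$ includes their period, so that construction is mainly of theoretical interest.

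### 4.4 Related work

**Sieving and screening.** The closest work is [1], which introduces the OGN certificate, proves convergence of AdaDROPS, and measures the final dimension experimentally. Yuan, Lin, Sun and Toh [9] prove finite termination of the adaptive sieving strategy on which AdaDROPS is based. Lee and Xing [8] use groups nested in the tested group to sharpen screening. We know of no earlier sharp comparison between the final dimension of AdaDROPS and the support of the solution.

**Overlapping group norms.** Optimality conditions of the type in Lemma 2.1 appear in Jenatton, Audibert and Bach [6]. Jenatton, Mairal, Obozinski and Bach [7] showed that one pass of block projections is exact for nested groups, and the sweep certificate applies their idea at the boundary of the working set. The weighted Cauchy–Schwarz step leading to (7) is the usual quadratic variational description of group norms [4]. Chen and Selesnick [5] study the effect of the sliding-window penalty on Gaussian noise by simulation.

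**Small deviations.** Proposition 3.6(i) is a truncated version of known estimates for weighted sums of independent variables; see Aurzada [3]. The constant $\pi^2/8$ is that of the lower tail of the Cramér–von Mises law [2]. Exponential tilting, used in Appendix A, is also standard. The additional ingredient here is the optimization over all splittings, which produces $c_\star$ and the weights (8).

## 5 Conclusion

In the sliding-window model of Assumption 4.1, the OGN certificate is nearly exact at the solution, yet AdaDROPS must reach dimension $\min\{n,k^{\alpha-o(1)}\}$, with $\alpha=3$ for white Gaussian noise. The loss comes from equal sharing at the boundary of the working set. For regular runs it can be removed, up to a factor $k^{o(1)}$, without changing the order of the cost of the test. The results are asymptotic, and we have not tested the new certificates numerically. The corresponding laws for two-dimensional windows and wavelet trees remain open.

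## Appendix A. Proof of Proposition 3.6(i) and (iii)

Put $H(\theta)=\psi(\theta)-\theta\psi'(\theta)$. By concavity, $H$ is nonnegative and nondecreasing.

**Lemma A.1.** *Let $f,\theta:(0,\infty)\to(0,\infty)$ be continuous, with $f$ bounded and nondecreasing and $\theta$ nonincreasing. Put $F(s)=\int_0^sf$, and suppose that*

$$
f(r)^2\int_r^\infty\frac{\psi'(\theta(s))}{F(s)^2}\,ds\le1\quad(r>0),\qquad\int_0^\infty H(\theta(s))\,ds\le c. \tag{10}
$$

*For every $\varepsilon>0$ there is $\sigma>0$ such that, for large $b$ and $d\ge b$, the word $\omega_j=f(\max\{j/b,\sigma\})$ satisfies*
$$\mathbb P\big(S(\omega)\le(1+2\varepsilon)/b\big)\ge e^{-(c+2\varepsilon)b}.$$

*Proof.* By (3), choose $\sigma\in(0,1)$ with $\int_0^\sigma\psi(s^{-2})\,ds\le\varepsilon/2$. Let $q=\lfloor\sigma b\rfloor$, and put
$$
Z=\sum_{j\le q}\frac{X_j}{j^2},\qquad Y=\max_{q<t\le d}\ \omega_t^2\sum_{j=t}^d\frac{X_j}{W_j^2}.
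$$
The word $\omega$ is constant up to $q$ and nondecreasing, so $S(\omega)\le Z+Y$. Moreover $Z$ and $Y$ are independent.

For $Z$, monotonicity of $\psi$ gives $\mathbb Ee^{-b^2Z}\ge e^{-\varepsilon b/2}$. Also $\mathbb Ee^{-b^2Z}\le\mathbb P(Z\le\varepsilon/b)+e^{-\varepsilon b}$. Hence $\mathbb P(Z\le\varepsilon/b)\ge e^{-\varepsilon b}$ for large $b$.

For $Y$, let $\theta_j=\theta(j/b)$. Under a new law $\mathbb P'$, let the $X_j$ with $q<j\le d$ be independent, with densities $e^{\psi(\theta_j)-\theta_jx}$ relative to the law of $X$. Their means are $\psi'(\theta_j)$. Their second moments are at most $\mathbb EX^2$, because the densities are decreasing.

We have $W_j\ge bF(j/b)$ and $W_j\ge jf(\sigma)$. The function $g=\psi'(\theta)/F^2$ is continuous on $[\sigma,\infty)$ and is $O(s^{-2})$. Therefore $b^{-1}\sum_{j\ge t}g(j/b)=\int_{t/b}^\infty g+o(1)$, uniformly in $t>q$. By (10),
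$$
\omega_t^2\,\mathbb E'\sum_{j=t}^d\frac{X_j}{W_j^2}\le\frac{1+o(1)}b\qquad\text{uniformly in }t>q.
$$
The variances of the terms $X_j/W_j^2$, $j>q$, sum to $O(b^{-3})$. Apply Kolmogorov's maximal inequality to the partial sums taken from $j=d$ downward. Since $f$ is bounded, the event $E=\{Y\le(1+\varepsilon)/b\}$ has $\mathbb P'(E)=1-O(1/b)$.

The relative entropy of $\mathbb P'$ with respect to $\mathbb P$ is $\sum_{q<j\le d}H(\theta_j)\le cb$. By the data processing inequality, it is at least $\mathbb P'(E)\log(1/\mathbb P(E))-\log2$. Thus $\mathbb P(E)\ge e^{-(c+\varepsilon)b}$ for large $b$. Multiplying the two probabilities proves the lemma. ∎

*Proof of (i).* Markov's inequality with parameter $(Cb/2)^2$ gives
$$
\log\mathbb P(S(\mathbf 1)\le1/b)\le\frac{C^2b}4-\sum_{j=1}^d\psi\Big(\frac{C^2b^2}{4j^2}\Big)=\frac{C^2b}4-\Big(\frac{C^2}2-o(1)\Big)b,
$$
where the sum is compared with the integral in (3).

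For the converse, take $f=1$ and $\theta(s)=C^2/(4s^2)$. Integration by parts gives $\int_0^\infty\psi'(v)v^{-1/2}dv=C$. Hence
$$
\int_0^\infty\frac{\psi'(\theta(s))}{s^2}\,ds=1,\qquad\int_0^\infty H(\theta(s))\,ds=\frac{C^2}2-\frac{C^2}4=c_{\rm ogn}.
$$
Apply Lemma A.1 with $(1+2\varepsilon)b$ in place of $b$, and let $\varepsilon\downarrow0$. ∎

*Proof of (iii).* Fix $\delta>0$, and take $f=f_\delta$ and $\theta=\theta_\delta$ from (8). Then $f$ increases to $2/\delta$, and $F=1/\theta$. Changing variables,
$$
\int_r^\infty\frac{\psi'(\theta(s))}{F(s)^2}\,ds=\frac12\int_0^{\theta(r)}\psi'(v)(\psi(v)+\delta)\,dv=\frac1{f(r)^2}-\frac{\delta^2}4 .
$$
Since $H(v)/v^2=-(\psi(v)/v)'$, integration by parts gives
$$
\int_0^\infty H(\theta(s))\,ds=-\frac12\int_0^\infty\Big(\frac{\psi(v)}v\Big)'(\psi(v)+\delta)\,dv=c_\star+\frac{\delta\mu}2 .
$$
Here we used that $\psi(v)^2/v$ vanishes at both endpoints. So (10) holds with $c=c_\star+\delta\mu/2$.

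Let $\omega$ be the word given by Lemma A.1 with $(1+3\varepsilon)b$ in place of $b$. Set $\tilde\omega_j=\lceil Q\delta\omega_j/2\rceil$ for $j\le d/4$, and $\tilde\omega_j=Q$ otherwise. Then $\tilde\omega\in\mathcal W_d$.

We have $Q\to\infty$ and $\omega_j\ge f(\sigma)$. Also $\omega_j\to2/\delta$ uniformly for $j>d/4$, because $d/b\to\infty$. Hence $\tilde\omega_j/(Q\delta\omega_j/2)\to1$ uniformly in $j$. Since $S$ is unchanged when the word is scaled, $S(\tilde\omega)\le(1+o(1))S(\omega)$. Therefore, for large $b$,
$$
\mathbb P(S(\tilde\omega)\le1/b)\ge\exp\big(-(c_\star+\delta\mu/2+2\varepsilon)(1+3\varepsilon)b\big).
$$
Let $\varepsilon,\delta\downarrow0$. ∎

## Appendix B. Proof of Proposition 3.7

(a) Here $\psi(\theta)=\frac h2\log(1+2\theta)$. The claim follows from
$$
\int_0^\infty\log(1+2s^{-2})\,ds=\pi\sqrt2,\qquad\int_0^\infty\frac{\log^2(1+v)}{v^2}\,dv=2\int_0^\infty\frac{s\,ds}{e^s-1}=\frac{\pi^2}3.
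$$

(b) Since $\psi'(\infty)=0$, we have $\psi(\theta)=\int_0^\infty\min\{\theta,r\}\,|\psi''(r)|\,dr$. Inserting this into (3) gives $C=\int_0^\infty2\sqrt r\,|\psi''(r)|\,dr$. The function $\theta\mapsto\min\{1,r/\theta\}$ has $L^2(0,\infty)$ norm $\sqrt{2r}$. By Minkowski's inequality,
$$
2\sqrt{c_\star}=\Big\|\frac{\psi(\theta)}\theta\Big\|_{L^2}<\int_0^\infty\sqrt{2r}\,|\psi''(r)|\,dr=\frac C{\sqrt2}.
$$
The inequality is strict because $\psi''<0$ and the functions for different $r$ are not proportional. Thus $\alpha>2$.

(c) The ratio $\alpha$ is unchanged when the argument or the value of $\psi$ is rescaled. Let $X\in\{0,1\}$ with $\mathbb P(X=0)=e^{-M}$. Then $\psi(M\theta)/M$ is at most $\min\{\theta,1\}$ and converges to it as $M\to\infty$. Dominated convergence gives $\alpha\to2$.

For the supremum, take blocks with independent centred Gaussian coordinates of standard deviations $1,1/2,\dots,1/h$. Then $\psi(\theta)=\frac12\sum_{i\le h}\log(1+2\theta/i^2)$ and $C=\frac\pi{\sqrt2}\sum_{i\le h}1/i$. Up to absolute constants, $\psi(\theta)$ is at most each of
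$$\theta,\qquad\sqrt\theta,\qquad\sqrt h\,\theta^{1/4}.$$
These bounds follow, in turn, from $\log(1+v)\le v$, comparison with an integral, and $\log(1+v)\le4v^{1/4}$. Using them on $(0,1]$, $[1,h^2]$ and $[h^2,\infty)$ gives $c_\star=O(\log h)$. Hence $\alpha$ is at least a constant multiple of $\log h$. ∎

## Appendix C. The typical event and the certificate at the solution

*Proof of Lemma 4.4.* (a) Choose $K\ge1$ with $\kappa K-\log\mathbb Ee^{\kappa X}\ge2\nu+1$. An arc of length at least $b$ violates the first bound with probability at most $e^{-(2\nu+1)b}$, and there are at most $N^2$ arcs. Arcs of length $d$ give $\|\xi_{G_t}\|\le\sqrt{Kd}=\lambda d\sqrt{Kb/d}$, and $b/d\to0$.

(b) In model (O), $e=0$. In model (G), put $\chi=\|\zeta\|/\sqrt m$. Then
$$e=(A^\top A-\mathrm{Id})(x^\natural-x)+(\chi-1)\xi.$$
We have $\log n=O(b)$ and $b=o(m)$. By Bernstein's inequality and a union bound, with high probability $\chi-1$ and all entries of $A^\top A-\mathrm{Id}$ are $O(\sqrt{b/m})$. In particular, $\|Ax^\natural\|^2\le2d^2$.

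Each coordinate lies in $d$ groups, so for all vectors $v$ and $x$,
$$
\langle v,x\rangle\le\frac1d\max_t\|v_{G_t}\|\,R(x),\qquad\|x\|_1\le\sqrt{h/d}\;R(x). \tag{11}
$$
If $\Phi(x)\le\Phi(0)$, then (a) and (11) give
$$
\lambda R(x)\le\langle Ax^\natural,Ax\rangle-\tfrac12\|Ax\|^2+\chi\langle\xi,x\rangle\le d^2+\tfrac\lambda2R(x).
$$
Thus $R(x)\le2d^2/\lambda$ and $\|x^\natural-x\|_1=O(d^2)$. Since $m\ge d^7$,
$$\|e_{G_t}\|=O\big(d^{5/2}\sqrt{b/m}\big)=\lambda\,O(b/d).$$

(c) If $x^\star_{B_0}=0$, then (a) and (b) give $\lambda\|\beta(x^\star)_{B_0}\|\ge d-\eta\lambda(d+1)>\lambda d$. This contradicts (2). ∎

*Proof of Theorem 4.2(d).* By part (a), $k=o(n)$, so zero groups exist. Let $t_1$ and $t_2$ be the first and last of them in $\{1,\dots,N-d\}$. We first show that all groups between them are zero.

Let $z$ be the restriction of $x^\star$ to $B_{t_1}\cup\dots\cup B_{t_2+d-1}$. Because $x^\star$ vanishes on $G_{t_1}$ and $G_{t_2}$, no group meets the supports of both $z$ and $x^\star-z$. Hence $R(x^\star-z)=R(x^\star)-R(z)$. The inclusion $\beta(x^\star)\in\partial R(x^\star)$, Lemma 4.4 and (11) now give
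$$
\lambda R(z)\le\lambda\langle\beta(x^\star),z\rangle=\langle\xi+e,z\rangle-\|z\|^2\le2\eta\lambda R(z).
$$
So $z=0$, and the zero groups are exactly those with indices $t_1,\dots,t_2$. There are at least $d$ of them, since $k=o(n)$ and $d=o(N)$.

A block $B_j$ with $t_1\le j<t_2+d$ therefore lies in $\min\{j-t_1+1,\ t_2+d-j,\ d\}$ zero groups. Let $q=\lceil16Kb\rceil$ and $t_1+q\le t\le t_2-q$. Splitting the distances to the two ends into dyadic ranges and using Lemma 4.4(a), we get
$$
\sum_{j=t}^{t+d-1}X_j\Big(\frac1{(j-t_1+1)^2}+\frac1{(t_2+d-j)^2}+\frac1{d^2}\Big)\le\frac{4K}q+\frac Kd\le\frac{1+o(1)}{4b}.
$$
Hence $\|u_t\|\le\frac12+o(1)$. At most $2q=O(b)=O(\log k)$ zero groups are flagged. ∎

## References

[1] Y. Bai, C. Poon and J. Liang, *Adaptive dimension reduction for overlapping group sparsity*, arXiv:2601.20697, 2026.

[2] T. W. Anderson and D. A. Darling, *Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes*, Ann. Math. Statist., 23 (1952).

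[3] F. Aurzada, *On the lower tail probabilities of some random sequences in $l_p$*, J. Theoret. Probab., 20 (2007).

[4] F. Bach, R. Jenatton, J. Mairal and G. Obozinski, *Optimization with sparsity-inducing penalties*, Found. Trends Mach. Learn., 4 (2012).

[5] P.-Y. Chen and I. W. Selesnick, *Translation-invariant shrinkage/thresholding of group sparse signals*, Signal Process., 94 (2014).

[6] R. Jenatton, J.-Y. Audibert and F. Bach, *Structured variable selection with sparsity-inducing norms*, J. Mach. Learn. Res., 12 (2011).

[7] R. Jenatton, J. Mairal, G. Obozinski and F. Bach, *Proximal methods for hierarchical sparse coding*, J. Mach. Learn. Res., 12 (2011).

[8] S. Lee and E. P. Xing, *Screening rules for overlapping group lasso*, arXiv:1410.6880, 2014.

[9] Y. Yuan, M. Lin, D. Sun and K.-C. Toh, *Adaptive sieving: A dimension reduction technique for sparse optimization problems*, arXiv:2306.17369, revised 2025.
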